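# Separating constant-depth quantum circuits from LLMs with many rounds and long chain-of-thought

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arunachalam, Dutt, Krovi and Sengupta gave a $\mathsf{QNC}^0$-sampleable distribution that is hard for constant-round diffusion language models (DLMs) with shallow denoisers, sublinear chain-of-thought and sublinear revision. We drop every computational restriction on the denoiser and obtain a polynomial trade-off among the remaining resources. For each $\varepsilon>0$ we construct one distribution on $n$ bits, sampled exactly in $\mathsf{QNC}^0$, with two properties.

1. **Separation from DLMs.** A DLM with *arbitrary* scheduler and denoisers, $T$ rounds, $s$ chain-of-thought tokens and $R$ revision or remasking events needs $T^{2+\varepsilon}(s+R+1)=\Omega(n)$. Below this threshold its distance from the target is at least $1-\exp(-\Omega(n/T^{2+\varepsilon}))$. For constant $T$ this gives a linear bound on $s+R$, which is optimal.
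2. **Separation from transformers.** For every constant $L$, an autoregressive $L$-layer transformer of width $W$ with $s$ chain-of-thought tokens needs $W^{3(L+1)^2}(s+1)=\Omega(n)$.

## 1 Introduction

Shallow circuits are one of the few settings in which quantum advantage can be proved without assumptions. Bravyi, Gosset and König [BGK18] separated $\mathsf{QNC}^0$ from $\mathsf{NC}^0$ on a relational problem, and sampling separations followed [WP23, GKM+25].

Arunachalam, Dutt, Krovi and Sengupta [ADKS26] recently replaced the classical circuit by a language model. Their distributional theorem says that a product of even-parity blocks cannot be approximated by a DLM subject to three restrictions. The scheduler and denoisers are $\mathsf{GC}^0$ circuits, the number of rounds is constant, and chain-of-thought (CoT) and revision are sublinear.

The first restriction is essential for their distribution. A denoiser that computes parity, as a log-precision transformer can, samples it in two rounds. They ask whether hardness can survive linear CoT and revision, and whether one task can be hard regardless of architecture. We therefore study the following question.

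> *Can a constant-depth quantum circuit sample a distribution that stays hard for parallel generation, however powerful the network behind each token is?*

### 1.1 Main results

The answer is yes, even for polynomially many rounds. The models are defined in Section 2.

**Theorem 1.1.** *For every $\varepsilon\in(0,1]$ there are a constant $c>0$ and explicit distributions $D_n$ on $\{0,1\}^n$ with the following properties.*

1. *$D_n$ is sampled exactly by a $\mathsf{QNC}^0$ circuit on $O(n)$ qubits.*
2. *Let $P$ be the output law of a DLM with arbitrary scheduler and denoisers, $T$ rounds, $s$ CoT tokens and $R$ revision or remasking events. If $T^{2+\varepsilon}(s+R+1)\le cn$, then*
$$\mathsf{TV}(P,D_n)\ \ge\ 1-\exp\left(-cn/T^{2+\varepsilon}\right).$$

For small $\varepsilon$, the comparison with the earlier theorem is as follows.

| | [ADKS26, Theorem 4.1] | Theorem 1.1 |
|---|---|---|
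| Scheduler and denoisers | $\mathsf{GC}^0[\log n]$ | arbitrary |
| CoT and revision ruled out at $T=O(1)$ | $n^{1-\delta}$ | $\Omega(n)$ |
| Distance at $T=O(1)$ | a small constant | $1-e^{-\Omega(n)}$ |
| Rounds ruled out at $s=R=n^{0.9}$ | $O(1)$ | $n^{0.049}$ |
| Rounds ruled out at $s,R=n^{o(1)}$ | $O(1)$ | $n^{1/2-\varepsilon}$ |

The linear bound is optimal up to its constant. With $n+\lceil\log(1/\delta)\rceil$ random CoT bits, two unrestricted rounds sample any distribution within distance $\delta$.

An autoregressive model escapes Theorem 1.1 by using $n$ rounds. Our second result shows that a constant-depth transformer must then also pay in width or in CoT.

**Theorem 1.2.** *For every $L\ge1$ there is $c_L>0$ such that the same distributions $D_n$ satisfy the following, with $e_L=3(L+1)^2$. Let $P$ be the output law of an autoregressive $L$-layer decoder-only transformer of width $W$ with $s$ CoT tokens. If $W^{e_L}(s+1)\le c_Ln$, then*
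$$\mathsf{TV}(P,D_n)\ \ge\ 1-\exp\left(-c_Ln/W^{e_L}\right).$$

These theorems answer the question on linear CoT and revision and the question on architecture-independent separations in [ADKS26, Section 1.4].

### 1.2 Separation from DLMs

#### 1.2.1 Prior works and context

A DLM fills a masked string in rounds, and the tokens of one round are independent given the past. Jiang, Haghtalab and Chen [JHC25] introduced the circuit formulation used in [ADKS26].

Zhang et al. [ZLJ+26] proved that exact sampling by $\mathsf{AC}^0$ DLMs without revision can require $\Omega(\log n/\log\log n)$ rounds at constant CoT, or $n/\mathrm{polylog}(n)$ CoT at constantly many rounds. For unrestricted predictors with constant CoT and no revision they proved an $\Omega(\log n)$ round bound. Its target, a uniform word of $0^*1^*$, has long-range correlations that $\mathsf{QNC}^0$ cannot produce.

Wen et al. [WLLL26] study the serial depth of adaptive unmasking, and Chen and Wang [CW26] prove query lower bounds with approximate oracles. We know of no earlier polynomial round bound against unrestricted denoisers for a $\mathsf{QNC}^0$ target.

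#### 1.2.2 Proof sketch

In a $\mathsf{QNC}^0$ distribution each bit is correlated with only $O(1)$ others, so a scheduler can easily avoid the correlated pairs at first. Hardness has to come from correlations created by conditioning, and these must be present for every reveal order.

1. **Correlations that cannot cancel.** We use a density given by a matching polynomial. By an identity of Heilmann and Lieb [HL72], the conditional covariance of two masked bits is a sum over paths through the revealed bits. All its terms have the same sign.
2. **Many correlated pairs.** On a butterfly with $N$ vertices per level, whichever $N/2$ bits are left for last, many pairs of them have covariance at least roughly $1/N$ in absolute value. If $T\ll N$, nearly $N$ disjoint such pairs are each generated within one round.
3. **Accumulating the loss.** Each pair costs roughly $1/N^2$ in fidelity. With $N\approx T$ and about $n/N$ butterflies, the fidelity is roughly $\exp(-n/T^2)$.
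4. **CoT and revision.** As in [ADKS26], we condition on the workspace. We also condition on all revisions. The fidelity is small enough for a union bound over both.

### 1.3 Separation from transformers

#### 1.3.1 Prior works and context

Chen, Peng and Wu [CPW24] proved a worst-case width bound for multi-layer decoders on a function composition problem. The functional separation of [ADKS26] builds on it, with quantum depth $O(\log\log n)$, a final AND gate and no CoT. Arnon et al. [ABL+26] give limitations on autoregressive sampling under cryptographic assumptions.

We treat transformers as generators instead. This is forced on us: once positional embeddings are allowed, every function computed exactly in $\land\circ\mathsf{QNC}^0[\log\log n]$ has a transformer of polylogarithmic width (Proposition 4.4).

#### 1.3.2 Proof sketch

Suppose that every gate of a circuit is XORed with its own random bit. Then the list of these bits, followed by the circuit's output, can be sampled in constant depth. We design a circuit that still computes a version of the function of [CPW24] under this masking. A left-to-right generator must then evaluate the function on a random input. We make the induction of [CPW24] work on average by conditional resampling, and amplify over many blocks.

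### 1.4 Outlook and further directions

1. **The exact trade-off.** The exponent $2+\varepsilon$ cannot be lowered below $1/2$ for any distribution (Proposition 3.6). We leave its best value open.
2. **Geometric locality.** Our circuits use long-range gates. Does Theorem 1.1 hold on a two-dimensional grid?

**Final remarks.** Like the block-parity distribution of [ADKS26], $D_n$ can also be sampled in $\mathsf{NC}^0$. The theorems separate shallow quantum circuits from language-model architectures, and not from shallow classical circuits. The quantum depth is a constant that depends on $\varepsilon$.

## 2 Preliminaries and Background

**Notation.** We write $\log$ for the base-2 logarithm. For $0<u\le m$, a set of size $m$ has at most $(em/u)^u$ subsets of size at most $u$.

**Information theory.** The *fidelity* of two distributions is $\mathsf F(P,D)=\sum_y\sqrt{P(y)D(y)}$. It satisfies the standard bounds
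$$1-\mathsf{TV}(P,D)\ \le\ \mathsf F(P,D)\ \le\ \exp\left(-\mathsf{TV}(P,D)^2/2\right).\tag{1}$$
The square root is subadditive, so a pointwise bound $P\le\sum_\omega P_\omega$ implies
$$\mathsf F(P,D)\le\sum_\omega \mathsf F(P_\omega,D).\tag{2}$$

**Lemma 2.1.** *Let $P,D$ be laws on the leaves of a finite rooted tree, specified by transition laws $P_x,D_x$ at the internal nodes $x$. Suppose that $\mathsf F(P_x,D_x)\le e^{-\theta(x)}$ for all $x$, and that $\theta$ sums to at least $\Theta$ on every root-to-leaf path. Then $\mathsf F(P,D)\le e^{-\Theta}$.*

*Proof.* Let $x$ be the root. By induction, the fidelity in the subtree of each child is at most $e^{-\Theta+\theta(x)}$. The total fidelity is the sum of these over children $x'$ with weights $\sqrt{P_x(x')D_x(x')}$. The weights sum to at most $e^{-\theta(x)}$. ∎

### 2.1 Circuits

A $\mathsf{QNC}^0$ sampler applies constantly many layers of one- and two-qubit Clifford+$\mathsf T$ gates to $|0\cdots0\rangle$ and measures designated qubits.

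Call a distribution *$\Delta$-local* if it is the law of $(\phi_1(v),\dots,\phi_n(v))$ for a uniform bit string $v$, where each $\phi_i$ reads at most $\Delta$ bits and each bit is read by at most $\Delta$ functions.

**Lemma 2.2.** *An $O(1)$-local distribution on $n$ bits has an exact $\mathsf{QNC}^0$ sampler on $O(n)$ qubits.*

*Proof.* Prepare the uniform superposition over $v$ with Hadamard gates. Compute each $\phi_i(v)$ on fresh qubits using $O(1)$ NOT, CNOT and three-qubit Toffoli gates, all of which are exact in Clifford+$\mathsf T$. Each $\phi_i$ shares an input with fewer than $\Delta^2$ others, so greedy colouring arranges these computations in $\Delta^2$ parallel stages. Measure the outputs. ∎

### 2.2 Diffusion models

A DLM has $n$ output cells and at most $s$ workspace cells. Each holds $0$, $1$ or $\mathsf{mask}$, and all start masked. Each of the $T$ rounds has two phases.

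1. A deterministic *scheduler* selects a set of cells, masked or not. Each selected cell receives a bit from its *denoiser*. These bits are independent given the history.
2. A possibly randomized *remasking policy* resets some cells to $\mathsf{mask}$.

All three components are arbitrary functions of the entire history. No output cell is masked at the end.

A *revision or remasking event* is a change to an output cell that holds a bit. Resampling a bit to the same value is free. Every run has at most $R$ such events and at most $s$ changes to workspace cells.

For write-once workspace, $s$ is the usual CoT length. If $s_0$ workspace cells can be rewritten freely, take $s=2Ts_0$. Any coins of the scheduler must be stored in the workspace. The definition includes block-autoregressive hybrids, as well as denoisers that run a separate quantum computation for each token.

### 2.3 Transformer models

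The *width* of a transformer is $W=Hdp$, the product of the number of heads, the head dimension and the precision. We use only the following properties.

Position $i$ has states $x_i^{(0)},\dots,x_i^{(L)}$, and $x_i^{(0)}$ is determined by $i$ and its token. In layer $\ell$, position $i$ scans the positions $j\le i$ from left to right with a *register* of $2W$ bits. Each update is an arbitrary function of the register, $x_i^{(\ell-1)}$, $x_j^{(\ell-1)}$ and the indices. The state $x_i^{(\ell)}$ is an arbitrary function of $x_i^{(\ell-1)}$ and the final register.

For softmax attention the register holds the $p$-bit partial numerators and denominators of all heads, as in the reduction of [CPW24]. Positional embeddings and feed-forward maps are unrestricted.

Generation begins with a fixed start token. Each next token is drawn from a law determined by the layer-$L$ state of the last position. A token is either an output bit or a marked CoT bit. At most $s$ CoT bits occur, at positions of the model's choosing. Generation stops at the $n$th output bit.

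### 2.4 The candidate distribution

Fix $K=2^\kappa$ with $\kappa=\lceil100/\varepsilon\rceil$. The distribution $D_n$ concatenates the following independent blocks.

- For each $r\ge3$, it has $\lfloor n/(2r^3K^r)\rfloor$ *butterfly blocks* of order $r$. Each has length $rK^r$ (Section 3.1).
- For each $k\ge2$ and $a\ge1$, with $\nu=k^2a$, it has $\lfloor n/(12\nu^52^\nu)\rfloor$ *pointer blocks* of type $(k,a)$. Each has length at most $6\nu^32^\nu$ (Section 4.1).

The total length is at most $\frac n2\left(\sum_r r^{-2}+\sum_{k,a}k^{-4}a^{-2}\right)<n$, and we pad with zeros. Lemmas 3.2 and 4.2 show that all blocks are $O_K(1)$-local. Lemma 2.2 then gives Theorem 1.1(1).

## 3 Distributional separation: quantum circuits versus unrestricted DLMs

In this section bits are written as $\pm1$.

### 3.1 Candidate problem

Given a graph on $V$, a weight $\lambda>0$ and $y\in\{\pm1\}^V$, define for $S\subseteq V$
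$$Z(S)=\sum_{\mathcal M}\ \prod_{uv\in\mathcal M}(-\lambda y_uy_v).$$
Here $\mathcal M$ ranges over all matchings in the subgraph induced by $S$, including the empty one.

**Lemma 3.1.** *If all degrees are at most $1/(4\lambda)$, then $Z(S)>0$ for all $S$, and $\frac12\le Z(S)/Z(S-v)\le\frac32$ for all $v\in S$.*

*Proof.* Splitting according to the partner of $v$ gives
$$Z(S)=Z(S-v)-\lambda\sum_{u\in S,\ u\sim v}y_uy_v\,Z(S-v-u).\tag{3}$$
By induction on $|S|$, we have $0<Z(S-v-u)\le2Z(S-v)$. The subtracted term therefore has absolute value at most $Z(S-v)/2$. ∎

Averaging over $y_v$ deletes the matchings that cover $v$. Hence $2^{-|V|}Z(V)$ is a probability law on $y$, and its marginal on $S$ is $2^{-|S|}Z(S)$. We call it the *matching law* of weight $\lambda$. It is a relative of Shearer's measure [She85].

Let $r\ge3$ and $N=K^r$. The wrapped butterfly has vertex set $V=\mathbb Z_r\times[K]^{\mathbb Z_r}$, and we call the first coordinate the *level*. It joins $(\ell,z)$ to $(\ell+1,z')$ whenever $z$ and $z'$ agree outside digit $\ell$. All degrees equal $2K$.

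The **butterfly block of order $r$** is the matching law of this graph with $\lambda=1/(16K)$.

### 3.2 Quantum upper bound

**Lemma 3.2.** *The butterfly block is $O_K(1)$-local, uniformly in $r$.*

*Proof.* The edges split into complete bipartite graphs with $K$ vertices on each side, which we call *switches*. Every vertex lies in two switches.

On each switch, independently sample the matching law of weight $4\lambda=1/(4K)$. This law exists by Lemma 3.1. Its probabilities are dyadic, so it uses $O_K(1)$ fair bits. Each vertex then picks one of its two switches with a fair coin and outputs its value there. This procedure is $O_K(1)$-local.

Let $\mathrm{pm}$ count perfect matchings. For $I\subseteq V$, the output satisfies
$$\mathbb E\prod_{v\in I}y_v=2^{-|I|}\sum_{(I_\sigma)}\prod_\sigma(-4\lambda)^{|I_\sigma|/2}\,\mathrm{pm}(\sigma[I_\sigma])=(-\lambda)^{|I|/2}\,\mathrm{pm}(I).$$
The sum is over assignments of each vertex of $I$ to one of its switches $\sigma$, and terms with a set of odd size are zero. The last equality holds because each edge lies in exactly one switch. These are the moments of the butterfly block, and they determine it. ∎

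### 3.3 Lower bound: key lemmas

Write $|\pi|$ for the number of edges of a path $\pi$.

**Lemma 3.3.** *In the butterfly block, for distinct $u,v\notin S$ and every value of $y_S$,*
$$-\mathrm{Cov}(y_u,y_v\mid y_S)\ \ge\ \sum_\pi(64K)^{-|\pi|},$$
*where $\pi$ ranges over the simple $u$–$v$ paths with interior in $S$.*

*Proof.* Put $\mu(J)=Z(J)\prod_{z\in J}y_z$. For distinct $u,v\in J$, the identity of Heilmann and Lieb [HL72] states that
$$\Phi_J(u,v):=\mu(J-u)\mu(J-v)-\mu(J)\mu(J-u-v)=\sum_\pi\lambda^{|\pi|}\mu(J\setminus\pi)^2,\tag{4}$$
where the sum is over simple $u$–$v$ paths in $J$.

To verify it, note that (3) gives $\mu(J)=y_u\mu(J-u)-\lambda\sum_{z\in J,\,z\sim u}\mu(J-u-z)$. Expanding both $\mu(J)$ and $\mu(J-v)$ in this way yields
$$\Phi_J(u,v)=\lambda\,[u\sim v]\,\mu(J-u-v)^2+\lambda\sum_{z\in J-v,\ z\sim u}\Phi_{J-u}(z,v).$$
Then (4) follows by induction on $|J|$.

Now take $J=S\cup\{u,v\}$. Let $\alpha,\beta,\gamma$ be the conditional means of $y_u$, $y_v$ and $y_uy_v$ given $y_S$. The formula for marginals gives
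$$\frac{Z(J)}{Z(S)}=1+\alpha y_u+\beta y_v+\gamma y_uy_v,\qquad \frac{Z(J-v)}{Z(S)}=1+\alpha y_u,\qquad\frac{Z(J-u)}{Z(S)}=1+\beta y_v.$$
Hence $\Phi_J(u,v)/Z(S)^2=\alpha\beta-\gamma$, and so
$$-\mathrm{Cov}(y_u,y_v\mid y_S)=\sum_\pi\lambda^{|\pi|}\left(\frac{Z(S\setminus\pi)}{Z(S)}\right)^2.$$
By Lemma 3.1 each ratio is at least $2^{-|\pi|}$. Finally, $\lambda/4=1/(64K)$. ∎

Set
$$\rho=\frac{2^{-12r}}{32r^4N}.$$
Given $U\subseteq V$, call two vertices $u,v\in U$ *linked* if $\sum_\pi(64K)^{-|\pi|}\ge\rho$, where the sum is over simple $u$–$v$ paths with interior outside $U$.

**Lemma 3.4.** *Every $U\subseteq V$ of size $N/2$ has a subset $U'$ of size at least $N/(8r^2)$ such that any $8r^2$ vertices of $U'$ include a linked pair.*

*Proof.* A *forward step* from $(\ell,z)$ replaces digit $\ell$ by a uniform digit and moves to level $\ell+1$. For $u\in U$, let $p(u)$ be the probability that the next $r$ vertices of the forward walk from $u$ avoid $U$. In that case we say the walk *escapes*.

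*Many vertices escape.* Start a forward walk $X_0,X_1,\dots$ at a uniform vertex, so that every $X_i$ is uniform on $V$. Given $X_0$, the vertices $X_r,\dots,X_{2r-1}$ lie in distinct levels and each is uniform in its level. They all avoid $U$ with probability at least $1-|U|/N=1/2$.

If this happens and $X_0\in U$, then the walk escapes from the last $X_i\in U$ with $i<r$. A union bound over $i$ gives
$$\frac{|U|}{2|V|}\le\frac r{|V|}\sum_{u\in U}p(u),\qquad\text{that is,}\qquad\sum_{u\in U}p(u)\ge\frac N{4r}.$$
Some level contributes at least $N/(4r^2)$ to this sum. Let $U'$ consist of the vertices of $U$ in that level with $p(u)\ge1/(4r^2)$. The other vertices of the level contribute at most $N/(8r^2)$, so $|U'|\ge N/(8r^2)$.

*Two of them escape together.* Take $8r^2$ vertices of $U'$ and drive all their walks by the same uniform digits $\xi_1,\dots,\xi_r$. The escape probabilities sum to at least $2$. By Bonferroni's inequality, the pairwise intersections of the escape events have total probability at least $1$. There are at most $32r^4$ pairs, so some $u,v$ both escape with probability at least $1/(32r^4)$.

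The walks from $u$ and $v$ first meet when the last digit on which they differ is overwritten. This happens at a step $j\le r$ that does not depend on $\xi$. If both walks escape, their first $j$ steps form a $u$–$v$ path of length $2j$ with interior outside $U$. The path is simple because steps $1,\dots,j$ reach distinct levels and the walks differ before step $j$.

Different prefixes $\xi_1,\dots,\xi_j$ give different midpoints. There are therefore at least $K^j/(32r^4)$ such paths, and their total weight is at least
$$\frac{K^j(64K)^{-2j}}{32r^4}\ge\rho.\qquad∎$$

### 3.4 Proof of the classical lower bound

#### Step 1: The basic model

Call a DLM *plain* if it has no workspace, revision or remasking.

**Lemma 3.5.** *There are $c_0,c_1>0$, depending only on $\varepsilon$, such that if $T^{2+\varepsilon}\le c_0n$, then the output law $P$ of every plain $T$-round DLM satisfies*
$$\mathsf F(P,D_n)\le\exp\left(-c_1n/T^{2+\varepsilon/2}\right).$$

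*Proof.* Let $r\ge3$ be least with $N=K^r\ge128r^4T$. Then $r=O(\log(2T))$ and $N=O(T\log^4(2T))$. For small $c_0$ we have $n\ge2r^3N$, so there are at least $n/(4r^3N)$ blocks of order $r$.

The bits of one round are independent under $P$. We may therefore expose them in any adaptive order without changing their laws. Bits outside the blocks of order $r$ are exposed one at a time. Within a block of order $r$ we proceed as follows.

- Expose the scheduled bits one at a time until exactly $N/2$ bits of the block are unexposed. Call that set $U$, and fix $U'$ by Lemma 3.4.
- For the rest of that round, and in each later round, expose a linked pair of scheduled, unexposed bits as long as one exists. Then expose the other scheduled bits one at a time.

In each round, fewer than $8r^2$ elements of $U'$ are exposed singly. On every path of the resulting decision tree, the number of pair steps in the block is thus at least
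$$\frac12\left(\frac N{8r^2}-8r^2T\right)\ge\frac N{32r^2}.$$

At a pair step, the transition law of $P$ is a product. The blocks of $D_n$ are independent, so the transition law of $D_n$ is the conditional law within the block. All of $V\setminus U$ is already exposed, and Lemma 3.3 shows that this law has covariance at most $-\rho$.

Two laws on $\{\pm1\}^2$ at distance $\tau$ have covariances within $6\tau$ of each other. By (1), the fidelity at a pair step is at most $\exp(-\rho^2/72)$. At all other steps we bound it by $1$. Lemma 2.1 now gives
$$-\ln\mathsf F(P,D_n)\ \ge\ \frac n{4r^3N}\cdot\frac N{32r^2}\cdot\frac{\rho^2}{72}=\Omega\left(\frac n{r^{13}2^{24r}N^2}\right)=\Omega\left(\frac n{N^{2+25/\kappa}}\right).$$
Since $25/\kappa\le\varepsilon/4$ and $N=O(T\log^4(2T))$, the lemma follows. ∎

#### Step 2: Allowing chain-of-thought, revision and remasking

*Proof of Theorem 1.1(2).* In a run, call an output cell *touched* if it undergoes a revision or remasking event. The *record* $\omega$ of the run lists every change to a workspace cell or a touched cell, as a triple (phase, cell, new symbol).

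The changes to touched cells consist of at most $R$ events, at most $R$ first writes and at most $R$ writes after a remasking. Put $m=cn/T^{2+\varepsilon}$, with $c\le\min(c_0,1)$. A record is then a set of at most $s+3R\le3m$ triples, out of at most $2T\cdot2n\cdot3$. The number of records is at most
$$(4eTn/m)^{3m}.\tag{5}$$

For each possible record $\omega$ we define a plain $T$-round DLM, with output law $P_\omega$. It maintains a simulated history of the original model, whose rules we extend arbitrarily to impossible histories.

- In the simulation, workspace cells and touched cells change exactly as $\omega$ prescribes.
- Any other output cell is written when the scheduler first selects it, using the original denoiser, and never changes again.
- In its own output, the plain model writes the final values of the touched cells in round 1. In round $T$ it writes a fixed bit in every cell that would otherwise remain masked.

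An original run is determined by its record $\omega$ and its output $y$. Indeed, by induction on the phases, the history fixes the selected set, $y$ fixes the new untouched bits, and $\omega$ fixes all other changes.

The probability of this run is a product of denoising and remasking probabilities. The factors for first writes to untouched output cells multiply to $P_\omega(y)$, and all other factors are at most $1$. Hence $P\le\sum_\omega P_\omega$.

By (1), (2), (5) and Lemma 3.5,
$$1-\mathsf{TV}(P,D_n)\le\exp\left(\frac{3cn}{T^{2+\varepsilon}}\ln\frac{4eT^{3+\varepsilon}}c-\frac{c_1n}{T^{2+\varepsilon/2}}\right).$$
As $c\to0$, the quantity $cT^{-\varepsilon/2}\ln(4eT^{3+\varepsilon}/c)$ tends to $0$ uniformly in $T\ge1$. Choose $c\le c_1/2$ so small that the first term in the exponent is at most half the second. ∎

### 3.5 Obstructions to further improvement

The tolerated amount of CoT and revision must decay polynomially with $T$.

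**Proposition 3.6.** *Let $2\le T\le n^{2/3}$ and $0<\delta<1$. Every distribution on $n$ bits is sampled within distance $\delta$ by a DLM with $2T+1$ rounds and $s+R=O(n\log T/(\delta\sqrt T))$.*

*Proof.* We start with the information-profile argument of [LZ25, CCL25]. Order the coordinates at random and cut the order into at most $T$ batches of size at most $b=\lceil n/T\rceil$. Let $\eta_i$ be the average entropy of the $i$th coordinate given the earlier ones. This sequence is nonincreasing in $[0,1]$.

Let $d_t$ be the expected KL divergence of the conditional law of batch $t$ from the product of its marginals. If the batch starts at $i_t$, then $d_t$ averages to $\sum_{i\in\text{batch }t}(\eta_{i_t}-\eta_i)$. Some order therefore has $\sum_td_t\le b$.

Marton's inequality [Mar86] says that a law on at most $b$ bits with divergence $d$ from a product law can be coupled to it with expected Hamming distance at most $\sqrt{bd}$. Generate each batch from the product law, and use the next round to revise it according to this coupling. The expected number of revisions is at most $\sum_t\sqrt{bd_t}\le2n/\sqrt T$.

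By concavity of binary entropy, the revision patterns have total conditional entropy $O(n\log T/\sqrt T)$. A law of entropy $h$ can be sampled with at most $h+2$ fair bits in expectation [KY76]. All revisions thus use $O(n\log T/\sqrt T+T)$ fair bits in expectation. These are read from workspace filled in an initial round, so the revision rounds are deterministic.

Stop revising if the number of bits or revisions would exceed $2/\delta$ times the bound on its expectation. By Markov's inequality this happens with probability at most $\delta$. ∎

## 4 Distributional separation: quantum circuits versus transformers

### 4.1 Candidate problem

Fix $k\ge2$ and $a\ge1$, and put
$$A=2^a,\qquad M=A^k,\qquad\nu=k^2a,\qquad N_j=A^jM^{j-1}\quad(1\le j\le k).$$
Note that $N_k=2^\nu$. Given a query $w\in[A]^k$ and tables $h_j:[A]^j\times[M]^{j-1}\to[M]$, define
$$i_j=h_j(w_1,\dots,w_j,i_1,\dots,i_{j-1}).$$
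The *answer* is the first bit of $i_k$. This is a tree version of the composition problem of [CPW24].

A *masked circuit* is a Boolean circuit of fan-in and fan-out at most two in which each gate $g$ has its own bit $t_g$. The value of the gate is $v_g=t_g\oplus\phi_g$, where $\phi_g$ is its operation applied to the values of its inputs. A source has $v_g=t_g$. Let $f(t)$ be the value of the output gate.

Our circuit has $ka$ sources that hold $w$. It also has $\nu$ *modules*, one for each bit of each $i_j$. A module for $i_j$ has $2\nu N_j$ *rows* and reads the address $\alpha=(w_1,\dots,w_j,i_1,\dots,i_{j-1})$ in binary. The gates are as follows.

- Each address bit feeds a chain of identity gates, with one gate for every row that reads this bit. Because of the masks, row $e$ receives $\alpha\oplus\beta_e$ for some offset $\beta_e$.
- Row $e$ starts with a source, whose bit $b_e$ is called a *data bit*. A chain of AND gates then multiplies in the bits of $\alpha\oplus\beta_e$.
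- A chain of XOR gates adds the outputs of the rows of the module.

The output gate is that of the module for the first bit of $i_k$.

Call the bits of all non-source gates the *wiring*. Let $z_j$ be the string of data bits in the modules for $i_j$, and let $z_0=w$. Their lengths satisfy $m_j\le\nu^2N_j$ and $m_0\le\nu$.

The **pointer block of type $(k,a)$** is $(t,f(t))$ for uniform $t$, written in the order
$$\text{wiring},\ z_k,\ z_{k-1},\ \dots,\ z_1,\ z_0,\ f(t).$$
Each row accounts for at most $2\nu+2$ gates, so the block has length at most $6\nu^32^\nu$.

**Lemma 4.1.** *At least half of all wirings are* good, *in the following sense. Each $z_j$ determines a table $h_j$, which is uniform when $z_j$ is uniform, and $f(t)$ is the answer for these tables and $w$.*

*Proof.* For fixed wiring, a module outputs
$$\psi(\alpha)\oplus\bigoplus_e b_e\cdot[\alpha\oplus\beta_e=1\cdots1],$$
where the function $\psi$ depends only on the wiring. Each row affects one address. If every address is affected by some row, the truth table of the module is uniform over the data bits. Different modules use different data bits.

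The offsets consist of partial sums along the identity chains, so they are independent and uniform. Some address of some module is missed with probability at most $\nu2^\nu e^{-2\nu}\le1/2$. ∎

### 4.2 Quantum upper bound

The next lemma uses the change of variables behind the classical sampler for parity [Bab87, BL87].

**Lemma 4.2.** *Every pointer block is $4$-local.*

*Proof.* The map $t\mapsto v$ is a bijection, with inverse $t_g=v_g\oplus\phi_g$. Choose $v$ uniformly, and output this $t$ together with the value of the output gate. ∎

### 4.3 Classical lower bound

**Lemma 4.3.** *Let $k=L+1$ and $X=8kM$, and suppose that $A\ge C_ka^2W$ for a sufficiently large constant $C_k$. Fix a good wiring. Suppose that an $L$-layer transformer of width $W$ reads any fixed prefix followed by uniform $z_k,\dots,z_0$, and guesses a bit from its last state. Then the guess differs from the answer with probability at least $\gamma=1/(4A^kX^k)$.*

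*Proof.* Call the positions of $z_j$ *segment $j$*. We construct random objects
$$\Omega_j=(\mathcal Z_1,\dots,\mathcal Z_j,z_{j+1},\dots,z_k),\qquad0\le j\le k,$$
where $\mathcal Z_i$ is a list of $X$ values for $z_i$. An *instance* of $\Omega_j$ is the input obtained by choosing a query $w$ and one entry of each list. The starting object $\Omega_0$ is uniform.

**The construction.** Given $\Omega_{j-1}$, let $\Pi_j$ record the register at the moment its scan leaves segment $j$. It does so for every instance, every layer $\ell\le j-1$ and every position in segments $j-1,\dots,0$. In particular $\Pi_1$ is empty.

Let $Y_j$ be $\Omega_{j-1}$ with $z_j$ removed. Form $\mathcal Z_j$ from $X$ independent samples of the conditional law of $z_j$ given $(Y_j,\Pi_j)$. The construction has two properties.

**(a)** Replacing $\mathcal Z_j$ in $\Omega_j$ by its entry at any fixed index recovers the law of $\Omega_{j-1}$. Hence any fixed choice of indices in $\Omega_k$ gives a uniform $(z_1,\dots,z_k)$.

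**(b)** In instances of $\Omega_j$, the states of layers at most $j-1$ in segments $j-1,\dots,0$ do not depend on the entry chosen from $\mathcal Z_j$. Indeed, all entries give the same $\Pi_j$. By induction on the layer, these states are determined by $\Pi_j$ and the choices in segments $j-1,\dots,0$.

**The record $\Pi_j$ has low entropy.** Let $j\ge2$. All instances of $\Omega_{j-1}$ agree up to the end of segment $j$. A recorded register of layer $\ell$ therefore varies between instances only through the layer-$(\ell-1)$ state of the scanning position.

In segment $j-1$, that state depends only on the choice from $\mathcal Z_{j-1}$. In segment $i$ with $1\le i\le j-2$, causality and (b) for $\Omega_{j-1}$ show that it depends only on the choices from $\mathcal Z_i,\dots,\mathcal Z_{j-2}$. In segment $0$, it depends only on $w$ and the choices from $\mathcal Z_1,\dots,\mathcal Z_{j-2}$. Writing $\mathsf H$ for entropy, we get
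$$\mathsf H(\Pi_j)\le2Wk\left(m_{j-1}X+\sum_{i=1}^{j-2}m_iX^{j-1-i}+m_0A^kX^{j-2}\right).$$
Since $M=A^k$, each term in the parentheses is $O_k(a^2N_j/A)$. For large $C_k$ it follows that $\mathsf H(\Pi_j)\le\eta N_j$, where $\eta=1/(400k^2)$.

**The tables stay nearly uniform.** Let $\mathrm{def}(\cdot)$ denote bit length minus entropy, and put
$$d_j=m_j-\mathsf H(z_j\mid Y_j,\Pi_j),\qquad B_j=\mathrm{def}(\Omega_{j-1})+\mathsf H(\Pi_j).$$
The chain rule gives $\mathrm{def}(Y_j)+d_j\le B_j$. Conditional independence of the list entries gives
$$\mathrm{def}(\Omega_j)\le\mathrm{def}(Y_j)+Xd_j\le XB_j.$$
Thus $B_1=0$ and $B_{j+1}\le XB_j+\eta N_{j+1}$. Since $XN_j=8kN_{j+1}/A\le N_{j+1}/2$, induction yields $d_j\le B_j\le2\eta N_j$.

The quantity $d_j$ is the expected KL divergence from uniform of the conditional law of $z_j$. By Lemma 4.1 and data processing, it also bounds that of $h_j$. That divergence is in turn at least the sum of the divergences of the $N_j$ entries.

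Let $\tau_j(\alpha)$ be the distance from uniform of the law of $h_j(\alpha)$ given $(Y_j,\Pi_j)$. For a uniform address $\alpha$, the inequalities of Pinsker and Jensen give
$$\mathbb E\,\tau_j(\alpha)\le\sqrt\eta=\frac1{20k}.\tag{6}$$

**Some instance is answered wrongly.** Choose a uniform address $\alpha=(w,i_1,\dots,i_{k-1})$ of $h_k$, independently of the construction.

A law on $[M]$ at distance $\tau$ from uniform gives mass below $1/(2M)$ to at most a $2\tau$ fraction of the values. Any other value is missed by $X$ samples with probability at most $e^{-4k}$. So, for each $j<k$, the list $\mathcal Z_j$ has an entry with $h_j(w_{\le j},i_{<j})=i_j$, except with probability at most $1/(10k)+e^{-4k}$.

Also by (6), the first two entries of $\mathcal Z_k$ give different first bits of $h_k(\alpha)$ with probability at least $1/2-1/(10k)$. All these events hold together with probability at least
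$$\frac12-\frac1{10}-ke^{-4k}>\frac14.$$
In that case two instances of $\Omega_k$ differ only in segment $k$ and have different answers. By (b) and $L=k-1$, they receive the same guess.

The expected number of wrongly answered instances is therefore at least $1/4$. By (a), it equals $A^kX^k$ times the error probability. ∎

*Proof of Theorem 1.2.* Put $k=L+1$, and let $a$ be least with $2^a\ge C_ka^2W$. Then $A=O_k(W\log^2(2W))$. Let $G$ be the number of pointer blocks of type $(k,a)$. For small $c_L$, the hypothesis gives $G\ge1$. Since $2k^2+k\le3k^2-2$,
$$G\gamma=\Omega_k\left(\frac n{a^5A^{2k^2+k}}\right)=\Omega_k\left(\frac n{W^{3k^2-1}}\right).\tag{7}$$

Let $\omega$ specify the positions and values of the CoT tokens in the generated text. Let $P_\omega$ be the law obtained by forcing these tokens and drawing every other token from the transformer's law conditioned on being an output bit. If that event has probability zero, draw a fair bit. Forcing and conditioning can only increase the probability of a text consistent with $\omega$, so $P\le\sum_\omega P_\omega$.

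Fix $\omega$. At least $G-s$ of the $G$ blocks contain no CoT token. Consider one of them, given any preceding text, and write its law under $P_\omega$ as $Q(t)Q(b\mid t)$.

Apply Lemma 4.3 to the guess that picks the likelier value of $b$. When this guess is wrong, $Q(f(t)\mid t)\le1/2$. At least half of the wirings are good, so $\mathbb E_tQ(f(t)\mid t)\le1-\gamma/4$ for uniform $t$. By Cauchy–Schwarz, the fidelity on this block is
$$\sum_t\sqrt{2^{-|t|}\,Q(t)\,Q(f(t)\mid t)}\ \le\ \sqrt{\mathbb E_tQ(f(t)\mid t)}\ \le\ e^{-\gamma/8}.$$
Exposing whole blocks from left to right, Lemma 2.1 gives $\mathsf F(P_\omega,D_n)\le e^{-(G-s)\gamma/8}$.

Put $u=c_Ln/W^{3k^2}$, so that $s\le u$. There are at most $(4en/u)^u$ choices of $\omega$. By (7), a small enough $c_L$ ensures
$$u\le G/2\qquad\text{and}\qquad u\ln(4en/u)\le G\gamma/32.$$
Then (1) and (2) give $1-\mathsf{TV}(P,D_n)\le e^{-G\gamma/32}\le e^{-u}$. ∎

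### 4.4 Obstructions to a functional separation

**Proposition 4.4.** *Suppose that $f:\{0,1\}^n\to\{0,1\}$ is computed with certainty by a depth-$q$ circuit of one- and two-qubit gates on one copy of the input, followed by an AND of measured qubits. Then a two-layer decoder-only softmax transformer with positional embeddings and width $O(4^q\log n)$ computes $f$.*

*Proof.* We begin with the light-cone observation of [ADKS26, Section 3.5]. Let $g_j(x)=1$ if output $j$ equals $1$ with certainty on input $x$. Then $f=\bigwedge_jg_j$, and $g_j$ depends only on the at most $2^q$ inputs in its light cone. Moreover, each input lies in at most $2^q$ of these cones.

Assign each $g_j$ to the last input position in its cone, or to position $n$ if there is none. Position $i$ then needs at most $4^q$ input bits, all at known positions $m\le i$.

One head fetches each of these bits. The key $(1,l,l^2)$ at position $l$ and the query $-10(m^2,-2m,1)$ give the score $-10(l-m)^2$. This puts weight above $0.99$ on position $m$. The feed-forward map rounds the fetched values and sets a flag if an assigned $g_j$ is $0$.

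The second layer averages the flags at position $n$. The average is zero exactly when $f=1$. Precision $O(\log n)$ suffices throughout. ∎

For $q=O(\log\log n)$ this width is polylogarithmic, and it remains so for tokens of $O(\log n)$ bits. The functional separation, as summarized in the abstract of [ADKS26], thus cannot hold for transformers with arbitrary positional embeddings. Their formal statement is not contradicted, because it defines the input length as a fixed polynomial in the width. None of our results relies on it.
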